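\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\step}[1]{\par\noindent\underline{\textbf{#1}}.\ }
\begin{document}

\title{The Role of Speed in the Pursuit of an Invisible Robber:\\ The Critical Speed Is Eight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the \emph{cops-and-robber} (CR) game, the \emph{cost of visibility} (COV) is the factor by which the optimal expected capture time grows when the cops cannot see the robber, who still sees them. When all players have the same speed, this factor can be exponential. We let the cops be $s$ times faster than an adversarial robber, for a fixed $s>1$. One cop then catches a visible robber in linear time on every connected graph. We prove that the worst-case COV over connected $n$-node graphs has a threshold at $s=8$. If $s>8$, one blind cop captures the robber in polynomial expected time on every such graph. If $s<8$, there are graphs on which even $\exp(\sqrt{\log n})$ blind cops need expected time $n^{(\log n)^{\kappa}}$, where $\kappa=\kappa(s)>0$. At $s=8$ we prove the upper bound $n^{O(\log\log n)}$ and leave open whether a polynomial bound holds. For every $s>1$ the COV is at most $n^{O(\log n)}$, and for one cop with $s<2$ this is sharp up to the constant in the exponent.
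\end{abstract}

\section{Introduction\label{sec01}}

A basic question of \emph{pursuit / evasion}, in graph theory as well as in mobile robotics, is how much a pursuer loses by not knowing where the evader is. The \emph{cops-and-robber} (CR) game \cite{NW,AF} is the standard discrete setting for this question. Kehagias, Mitsche and Pra{\l}at \cite{KMP14} proposed to measure the loss by the \emph{cost of visibility} (COV), the ratio of the optimal capture times of an invisible and of a visible robber, and they showed that it is unbounded. Randomized cops who can catch a visible robber can also catch an invisible one \cite{KMP13}, but Isler and Karnad \cite{IK} gave graphs on which the time needed grows exponentially.

Here we ask whether \emph{speed} can take the place of sight. Suppose the cops are $s>1$ times faster than the robber. A visible robber is then simply run down, so any superlinear capture time is due to the lack of information. One might expect that every speed advantage gives polynomial capture time, or else that no constant advantage does. Both expectations are wrong. We show that there is a \emph{critical speed}, equal to $8$. Above it, one blind cop needs only polynomial expected time on every connected graph. Below it, there are graphs on which the time is superpolynomial, even for a large team of cops. In particular, in the worst case, one cop of speed $9$ does better than any fixed number of cops of speed $7$.

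The closest earlier works are \cite{IK,KMP13,KMP14}, in which cops move at unit speed. It is essential that the robber sees the cops: if he does not, expected time $O(n\log n)$ suffices at equal speeds \cite{Adler}; robbers with a short range of vision are treated in \cite{IKK}. Unequal speeds have mostly been studied for a fast and visible robber \cite{FGKNS,FKL}. Speed thresholds for the \emph{guaranteed} capture of an invisible robber are studied in \cite{Fomin}, and they depend on the graph. More recently, blindness has been compensated by a radius of capture \cite{CDST}, and a critical rate has been found for walling in an invisible evader in the plane with probability one \cite{Schmidt}. We know of no earlier speed threshold for polynomial expected capture time.

Some of our tools are familiar. Guessing the robber's position, and starting afresh after a failure, is standard \cite{IK,KMP13,Schmidt}. Telescoping ratios of ball sizes are common in metric embeddings \cite{FRT}, and Erde \cite{Erde} uses the related fact that a robber's future position carries at most $\log_2 n$ bits. The constant $8$ also arises from geometric scales in the removal of Steiner points from trees \cite{Gupta,CXKR}. The only outside result used in the proofs is the existence of small regular graphs of large girth \cite{ES}.

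Section \ref{sec02} fixes the notation and the rules. Section \ref{sec03} defines the capture times and states the main theorem. Section \ref{sec04} gives the algorithms for the cop, Section \ref{sec05} gives the lower bounds, and Section \ref{sec06} concludes.

\section{Preliminaries\label{sec02}}

\subsection{Notation}

\begin{enumerate}
\item We write $\mathbb{N}=\{1,2,\ldots\}$ and $[N]=\{1,\ldots,N\}$. Logarithms without a base are natural.

\item Every graph $G=(V,E)$ is finite, simple, undirected and connected, with $n=|V|\geq2$ nodes. Distance is denoted by $d$, or by $d_G$ if there is ambiguity, and $B(x,r)=\{y\in V:d(x,y)\leq r\}$.

\item The speed $s>1$ is a fixed real number. Unspecified constants, including those in $O(\cdot)$ and $\Theta(\cdot)$, may depend on $s$.
\end{enumerate}

\subsection{The CR Games with Fast Cops}

Player C controls $K$ cops and player R controls the robber. Both know $G$. In turn $0$, C places the cops and then R places the robber. In turn $t\geq1$, each cop makes $\lfloor st\rfloor-\lfloor s(t-1)\rfloor$ \emph{steps} and then the robber makes one step. A step consists in crossing an edge or staying in place. For integer $s$ this just means $s$ steps per turn. For any $s$, a cop can reach every node within distance $s\tau$ in any $\tau$ consecutive turns.

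The robber is \emph{captured} if he shares a node with a cop, initially or after any step. The turn in which this first happens is denoted by $T$. C wants to minimize $E(T)$ and R wants to maximize it. R always knows all the previous steps of the cops. As in \cite{KMP14}, the game is called \emph{av-CR} (adversarial visible) if C sees the robber and \emph{ai-CR} (adversarial invisible) if he does not. In ai-CR, C observes nothing before the capture, so his mixed strategy amounts to a probability distribution on $K$-tuples of infinite walks.

\section{Capture Time and the Cost of Visibility\label{sec03}}

\begin{definition}
The \emph{visible capture time} $ct^{s,K}(G)$ and the \emph{invisible capture time} $ct_i^{s,K}(G)$ are the values of $\inf\sup E(T)$ in av-CR and ai-CR respectively. The infimum is over mixed strategies of C and the supremum over those of R.
\end{definition}

Each lower bound below comes from one robber strategy which works against all cop strategies. Hence all our bounds also hold for $\sup\inf E(T)$.

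Suppose a cop sees the robber, starts at distance $d\geq1$ from him and always steps towards him. After the cop's $t$-th move, unless capture has occurred, their distance is at most $d-\lfloor st\rfloor+t-1<d-(s-1)t$. So this \emph{direct chase} succeeds within $\lceil d/(s-1)\rceil$ turns. Thus every graph has cop number one, and
\begin{equation}
1\leq ct^{s,K}(G)\leq\lceil n/(s-1)\rceil\qquad\text{for }1\leq K<n.\label{eqvis}
\end{equation}
In \cite{KMP14} the COV is defined with $K$ equal to the cop number, which leads to the following.

\begin{definition}
The \emph{adversarial cost of visibility at speed} $s$ is $H_a^s(G)=ct_i^{s,1}(G)/ct^{s,1}(G)$. Its maximum over all $n$-node graphs is $H_a^s(n)$.
\end{definition}

\begin{theorem}
\label{main}The following hold for all sufficiently large $n$.
\begin{enumerate}
\item If $s>8$, then $H_a^s(n)\leq2n^{q+2}$, where $q=\lceil\log_2\frac{8s}{s-8}\rceil$.
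\item If $s=8$, then $H_a^s(n)\leq n^{O(\log\log n)}$.
\item If $1<s<8$, then $n^{(\log n)^{\kappa}}\leq H_a^s(n)\leq n^{O(\log n)}$ for some $\kappa=\kappa(s)>0$.
\item If $1<s<2$, then $H_a^s(n)=n^{\Theta(\log n)}$.
\end{enumerate}
\end{theorem}

By (\ref{eqvis}), it is enough to prove these bounds for the invisible capture time. This is done in Theorems \ref{upper}, \ref{cube} and \ref{lower}. The last of these also covers teams of cops.

\section{Algorithms for a Fast Cop\label{sec04}}

In this section there is one cop. The probability bounds hold against every robber strategy and conditionally on any previous history. For convenience, the players keep moving after a capture.

\subsection{Guessing the Robber's Position}

\begin{lemma}
\label{naive}Let $s>1$ and $d\geq2$. The cop has a procedure lasting $O(d)$ turns which, if he starts within distance $d$ of the robber, captures with probability at least $n^{-O(\log d)}$.
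\end{lemma}

\begin{proof}
If $d\geq2s/(s-1)$, the cop picks a uniformly random node within distance $d$ and goes there in $\lceil d/s\rceil$ turns. With probability at least $1/n$ this node was the robber's position at the start. In that case the new distance is at most $\lceil d/s\rceil\leq\frac{s+1}{2s}d$. The cop repeats this with the new bound in place of $d$. After $O(\log d)$ repetitions, lasting $O(d)$ turns in total, the bound is below $2s/(s-1)$. He then performs the direct chase, guessing the robber's position in each of its $O(1)$ turns.
\end{proof}

\subsection{The Nested Ball Search Algorithm}

The above procedure pays a factor $n$ at every scale. To avoid this, the cop sets a deadline and aims only at some node of the region which the robber can reach before the deadline. These regions are nested, so the costs of the guesses telescope. The inputs are durations $\tau_0,\ldots,\tau_{m-1}\in\mathbb{N}$ and radii $r_0,\ldots,r_m>0$ with $r_m\geq n$.

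\begin{center}
\underline{\textbf{The Nested Ball Search (NBS) Algorithm}}\medskip

\begin{tabular}{l}
\texttt{01\quad}$z_m=$ the current position of the cop\\
\texttt{02\quad For }$k=m-1,m-2,\ldots,0$\\
\texttt{03\qquad\quad}Draw $z_k$ uniformly from $B(z_{k+1},2r_{k+1})$\\
\texttt{04\qquad\quad}Go to $z_k$, using exactly $\tau_k$ turns (\emph{phase} $k$)\\
\texttt{05\quad EndFor}
\end{tabular}
\end{center}

\begin{lemma}
\label{nbs}Put $\Delta_k=r_k-r_{k-1}-\tau_k$ for $1\leq k<m$, and let $q\geq2$ be an integer. Suppose that, whenever the terms are defined,
\begin{equation}
2r_{k+1}\leq s\tau_k,\qquad\Delta_k\geq0,\qquad\Delta_{k+q}\geq2r_{k+1}\qquad(k\geq0).\label{eqnbs}
\end{equation}
Then, with probability at least $n^{-q}$, NBS ends with the cop within distance $r_0+\tau_0$ of the robber.
\end{lemma}

\begin{proof}
The first inequality makes line \texttt{04} legal. For $k<m$ let $y_k$ be the robber's position when phase $k$ starts, and let $B_k=B(y_k,r_k)$. For $k\geq m$ let $B_k=V$. Since $d(y_k,y_{k-1})\leq\tau_k$, the second inequality gives $B_0\subseteq B_1\subseteq\cdots$. We claim that
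\begin{equation}
z_{k+1}\in B_{k+1}\quad\Rightarrow\quad B_k\subseteq B(z_{k+1},2r_{k+1})\subseteq B_{k+q}.\label{eqsand}
\end{equation}
The first inclusion holds because any two nodes of $B_{k+1}$ are within distance $2r_{k+1}$. The second is trivial if $k+q\geq m$. Otherwise $z_{k+1}\in B_{k+q-1}$, so every node of the middle ball is within distance $2r_{k+1}+r_{k+q-1}+\tau_{k+q}\leq r_{k+q}$ of $y_{k+q}$.

Condition on any history up to the start of phase $k$ for which $z_{k+1}\in B_{k+1}$. This history determines $B_k,B_{k+1},\ldots$, and by (\ref{eqsand}) the event $z_k\in B_k$ has probability at least $|B_k|/|B_{k+q}|$. It follows by induction on $k$ that the conditional probability of $z_0\in B_0$ is at least $1/(|B_{k+1}|\cdots|B_{k+q}|)$. Indeed, this is immediate for $k=0$, and the inductive step is
\[
\frac{|B_k|}{|B_{k+q}|}\cdot\frac{1}{|B_k|\cdots|B_{k+q-1}|}=\frac{1}{|B_{k+1}|\cdots|B_{k+q}|}.
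\]
For $k=m-1$ the bound equals $n^{-q}$. Finally, the robber ends phase $0$ within distance $\tau_0$ of $y_0$.
\end{proof}

\begin{theorem}
\label{upper}For every $n$-node graph $G$ we have
\[
ct_i^{s,1}(G)\leq
\begin{cases}
n^{O(\log n)} & \text{if }s>1,\\
n^{O(\log\log n)} & \text{if }s=8\text{ and }n\geq3,\\
2n^{q+2},\quad q=\lceil\log_2\frac{8s}{s-8}\rceil, & \text{if }s>8.
\end{cases}
\]
\end{theorem}

\begin{proof}
If an attempt lasts at most $\tau$ turns and succeeds from every position with probability at least $p$, repeating it gives $E(T)\leq\tau/p$. Let $m=\lceil\log_2n\rceil$.

\step{(i) The case $s>1$}Use Lemma \ref{naive} with $d=n$.

\step{(ii) The case $s>8$}Take $\tau_k=2^k$ and $r_k=s2^{k-2}$. Then $2r_{k+1}=s\tau_k$ and $\Delta_k=(s/8-1)2^k$, so (\ref{eqnbs}) holds for the stated $q$. After NBS the cop moves, in one turn, to a uniformly random node within distance $s$. Since $r_0+\tau_0=s/4+1\leq s$, the attempt succeeds with probability at least $n^{-q-1}$. It lasts $2^m\leq2n$ turns.

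\step{(iii) The case $s=8$}Let $f(k)=(m+1)^2-k^2$, $\tau_k=2^kf(k)$ and $r_k=2^{k+1}f(k-1)$. Then $2r_{k+1}=8\tau_k$ and
\[
\Delta_k=2^k\bigl(2f(k-1)-f(k-2)-f(k)\bigr)=2^{k+1}.
\]
So (\ref{eqnbs}) holds with $q=2+\lceil2\log_2(m+1)\rceil$. Follow NBS by the procedure of Lemma \ref{naive} with $d=3(m+1)^2\geq r_0+\tau_0$. The attempt lasts $O(nm^2)$ turns and succeeds with probability at least $n^{-O(\log m)}$.
\end{proof}

\section{The Cost of Visibility Below the Critical Speed\label{sec05}}

We will describe randomized robber strategies and bound $E(T)$ when the walks of the cops are arbitrary but \emph{fixed}. Averaging gives the same bound against every mixed strategy of C.

It is convenient to use continuous time, with edges regarded as intervals of length one. A cop performs his $i$-th step during $[(i-1)/s,i/s]$, and the robber performs his step of turn $t+1$ during $[t,t+1]$. The cops then move with speed at most $s$, and at each integer time $t$ the robber knows their motion up to time $t$. Every cop step of turn $t+1$ ends in $(t,t+1]$. Hence \emph{there is no capture as long as all cops remain at distance greater than one from the robber}.

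\subsection{Speeds Below Two}

The following simple construction shows the principle. A lucky guess by the cop forces the robber down to a smaller scale, and an unlucky one lets him climb back.

\begin{theorem}
\label{cube}For $1<s<2$ there is $\kappa>0$ such that, for every large $n$, some $n$-node graph $G$ has $ct_i^{s,1}(G)\geq n^{\kappa\log n}$.
\end{theorem}

\begin{proof}
Fix $s-1<\gamma<\gamma'<1$ and let $\xi=\min\{1-\gamma',(\gamma+1-s)/s\}$.

\step{(i) The graph}Let $L_1$ be a large integer constant and $L_{k+1}=\lfloor\gamma'L_k/\gamma\rfloor$. This sequence grows geometrically, so there is $b\in\mathbb{N}$ with $\gamma L_{k-b}\leq\xi L_k/2$ for all $k>b$. In the $m$-dimensional cube, replace every edge of direction $k$ by $N$ internally disjoint paths of length $L_k$. Each of these is a shortest path. We say that the robber is in \emph{state} $k$ if he is at a corner of the cube and the cop is at distance at least $\gamma L_k$.

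\step{(ii) One round}Let the robber be at the corner $v$ in state $k>b$, and put $L=L_k$. He waits for an integer time at which the cop's distance from $v$ is less than $\gamma L+s$; it is then still at least $\gamma L$. He chooses $Q$ uniformly among the paths of direction $k$ at $v$ which do not contain the cop. There are at least $N-1$ of these.

Let $f(t)$ be the cop's distance from $v$, taken with a plus sign if the cop is on $Q$ and with a minus sign otherwise. Let $\theta$ be the first subsequent integer time with $|f(\theta)|\geq\gamma'L$. Until then $|f|<\gamma'L+s<L$, so the cop can enter or leave $Q$ only at $v$, and $f$ is $s$-Lipschitz. Let $p(t)$ be $(\gamma L+f(t))/s$, truncated to $[0,L]$. This function starts at $0$ and is $1$-Lipschitz. The robber moves on $Q$ so that at time $t+1$ he is at distance $\lfloor p(t)\rfloor$ from $v$. Up to time $\theta$ his distance from the cop is at least
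\[
\min\{p-f,\;L-|f|\}-O(1)\geq\xi L-O(1)\geq\xi L/2.
\]

If the cop is not on $Q$ at time $\theta$, then the robber is at $v$, in state $\min\{k+1,m\}$. Otherwise the robber runs to the far end of $Q$, which takes time $L-p(\theta)+O(1)$. The cop's distance from $v$ is at most $f(\theta)+s(t-\theta)$. This bound grows faster than the robber's distance from $v$, and at the end of the run it is at most $\max\{\gamma',s-\gamma\}L+O(1)\leq(1-\xi/2)L$. So the robber keeps distance $\xi L/2$ and arrives in state $k-b$. Since $\theta$ does not depend on $Q$, this second outcome has probability at most $1/(N-1)$.

\step{(iii) The number of rounds}We may assume that every round ends, as otherwise $E(T)=\infty$. Some corner is at distance at least $L_m/2$ from the cop's initial position, so the robber can start in state $m-b$. Put $\zeta=(N-1)^{1/(b+1)}$ and suppose $\zeta\geq2$. In a round with $k<m$, the quantity $\zeta^{m-k}$ is multiplied in expectation by at most $\zeta^{-1}+\zeta^b/(N-1)\leq1$. In a round with $k=m$, it grows in expectation by at most $1$. Hence the expected number of rounds needed to reach a state $k\leq b$ is at least $\zeta^{m-b}-\zeta^b$. Each round takes at least one turn.

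Now take $N=\lfloor\sqrt n\rfloor$ and $m=\lfloor\kappa'\log n\rfloor$, with $\kappa'>0$ small enough for the graph to have at most $n$ nodes. Attach pendant nodes to a corner to get exactly $n$.
\end{proof}

\subsection{Speeds Below Eight}

\begin{theorem}
\label{lower}Let $1<s<8$.
\begin{enumerate}
\item There is $\kappa>0$ such that, for every large $n$, some $n$-node graph $G$ has $ct_i^{s,K}(G)\geq n^{(\log n)^{\kappa}}$ for all $K\leq\exp(\sqrt{\log n})$.
\item For every $a>0$ there is $\varepsilon>0$ such that, for every large $n$, some $n$-node graph $G$ has $ct_i^{s,K}(G)\geq n^{a}$ for all $K\leq n^{\varepsilon}$.
\end{enumerate}
\end{theorem}

The proof occupies the rest of this section. The robber runs down one of many copies of a tree, and the copies meet only at roots and leaves. A cop in a wrong copy must visit such a meeting point in order to change copies. When $s<8$, these detours prevent him from catching up. If a cop guesses part of the right copy, the robber switches to shorter edges. This leads him to leaves where fewer copies meet, so there are more of these leaves and the graph becomes larger. We arrange that the growth in size is negligible compared with the odds against the guess.

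The hypothesis $s<8$ enters as follows. The quadratic $(1+\beta)^2-s(\beta-1)$ in $\beta$ has discriminant $s(s-8)<0$. By continuity of the discriminant, we can fix a rational $\alpha\in[1/2,1)$ such that
\begin{equation}
s(\beta-\alpha^2)\leq(1+\alpha\beta)(\beta+\alpha^2)\qquad\text{for all }\beta\geq0.\label{eqeight}
\end{equation}

\subsubsection{Fortresses}

Let $h\geq2$, $J$, $N$ and $k_0,\ldots,k_J$ be positive integers. We define a rooted tree $\mathcal{T}$, all of whose leaves are $h$ edges below the root. Every node has a \emph{gear} in $\{0,\ldots,J\}$, and the root has gear $0$. A non-leaf node of gear $i$ has $k_j$ children of gear $j$ for each $j=i,\ldots,J$. The edge leading to a child of gear $j$ is also said to have gear $j$, and its length is $\alpha^j$. Thus edge lengths never increase along a descending path.

A \emph{labeling} $\sigma$ assigns an element of $[N]$ to every non-root node. A leaf of gear $i$ \emph{remembers}
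\begin{itemize}
\item the $h$ non-root nodes on the path from the root to it, and
\item all non-root nodes of gear at most $i-2$.
\end{itemize}
It \emph{forgets} the other nodes. The root forgets every node.

\begin{definition}
Take a copy $\mathcal{T}_\sigma$ of $\mathcal{T}$ for every labeling $\sigma$. Identify all the roots into one node, the \emph{entrance}. Identify the copies of a leaf $v$ in $\mathcal{T}_\sigma$ and $\mathcal{T}_{\sigma'}$ whenever $\sigma$ and $\sigma'$ agree on the nodes remembered by $v$. The resulting nodes are the \emph{exits}, and the entrance and the exits are the \emph{gates}. The whole metric graph is the \emph{fortress} $F$. Multiplying all lengths by $L$ gives the fortress of \emph{scale} $L$. If all the numbers $\alpha^jL$ are integers, we subdivide it into an ordinary graph.
\end{definition}

We also need a coarser gluing of the copies. Identify the edge leading to a node $c$ in $\mathcal{T}_\sigma$ and in $\mathcal{T}_{\sigma'}$ whenever the labelings agree on $c$ and its non-root ancestors, and identify all the roots. The result is a tree $\mathcal{S}$, built like $\mathcal{T}$ with $Nk_j$ in place of $k_j$. Since leaves remember their paths, there is a natural map $F\rightarrow\mathcal{S}$, and it does not increase distances. We call the image of a point its \emph{shadow}.

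For a node $p$ of $\mathcal{S}$, let $\eta(p)$ be the number of edges from $p$ down to a leaf, and extend $\eta$ linearly along edges. A \emph{branch} at a point $p$ is a component of $\mathcal{S}-\{p\}$. Until further notice the scale is $1$. The next lemma gives a lower bound on the length of a detour to a leaf.

\begin{lemma}
\label{detour}Let $u\neq y$ be points of $\mathcal{S}$ and let $v$ be a leaf of gear at most $j+1$. Then $d(p,v)\geq\alpha^{j+1}\eta(p)$ for every point $p$. If $p$ lies on the path from $u$ to $y$, then
\[
d(p,v)\geq\alpha^{j+1}\eta(y)\,\frac{d(u,p)}{d(u,y)}.
\]
\end{lemma}

\begin{proof}
The path from $p$ to $v$ ends with a descent from a point where $\eta\geq\eta(p)$, along edges of gear at most $j+1$. This gives the first claim.

For the second it suffices to show $\eta(p)\geq\eta(y)d(u,p)/d(u,y)$. Let $a$ be the highest point of the path from $u$ to $y$. If $p$ is between $a$ and $y$, then $\eta(p)\geq\eta(y)$. On the way up from $u$ to $a$ the edge lengths do not decrease, so $\eta$ is a nonnegative concave function of the distance from $u$. Hence on that part $\eta(p)\geq\eta(a)d(u,p)/d(u,a)\geq\eta(y)d(u,p)/d(u,y)$.
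\end{proof}

\subsubsection{The Chase Inside a Fortress}

Let the robber leave the entrance at time $0$ and descend in a copy $\mathcal{T}_\sigma$ at unit speed, reaching an exit at time $t_1\leq h$. A \emph{pursuer} is a point moving in $F$ with speed at most $s$. The robber \emph{dodges} the pursuer if, whenever he leaves a node for a child $c$ of gear $j<J$, the pursuer lies in some copy $\mathcal{T}_{\sigma'}$ with $\sigma'(c)\neq\sigma(c)$.

Copies meet only at gates, and all copies through a gate which remembers $c$ have the same label at $c$. So each such move of the robber has the following consequence.

\begin{quote}
$(\ast)$ From the time of the move, up to and including the pursuer's first visit to a gate which forgets $c$, his shadow stays outside the branch which the robber entered. Such a gate is either the entrance or an exit of gear at most $j+1$.
\end{quote}

Let $x(t)$ and $y(t)$ be the shadows of the pursuer and the robber, and call $\ell(t)=d(x(t),y(t))$ the \emph{lead}. It changes at rate at most $s+1<9$. The pursuer is \emph{behind} at time $t$ if $x(t)$ is not in the branch at $y(t)$ which the robber is about to enter. A pursuer who is behind stays behind as long as the lead is positive.

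\begin{lemma}
\label{lead}Let $0<\lambda\leq1$ and $\delta=\delta(\lambda)=(\lambda/1600)^{1/(1-\alpha)}$. Let $h$ and $J$ be sufficiently large in terms of $s$ and $\lambda$. Suppose the robber dodges a pursuer who, at some time $t_0$, is behind with $\ell(t_0)\geq\lambda h$. Then $\ell(t)\geq\delta h$ for all $t\in[t_0,t_1]$.
\end{lemma}

\begin{proof}
We assume that $\alpha^Jh<\delta h-1$ and $(\delta h-1)/(\delta h+1)\geq\alpha$. Let $t^*=t_1-\delta h$. After time $t^*$ the lead drops by at most $9\delta h$, and $\lambda\geq10\delta$. So we may assume $t_0\leq t^*$, and it suffices to prove $\ell\geq10\delta h$ on $[t_0,t^*]$.

\step{(i) Good times}For $t<t_1$ let $j(t)$ be the gear of the edge which the robber is on, or is about to enter. Put $\rho(t)=\alpha^{j(t)}\eta(y(t))$. This is the time he would still need if he kept his present gear. Hence $\rho(t)+t$ is non-increasing and $t_1-t\leq\rho(t)\leq h$. Call $\theta\in[t_0,t^*]$ \emph{good} if the pursuer is behind at time $\theta$ and
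\begin{equation}
\ell(\theta)\geq\frac{\lambda h}{8}\left(\frac{\rho(\theta)}{h}\right)^{\alpha}.\label{eqgood}
\end{equation}
The time $t_0$ is good. At every good time $\ell(\theta)\geq\lambda\delta^\alpha h/8=200\delta h$.

Let $\theta$ be good, and let $\theta^+\in(\theta,\theta+1]$ be the next time at which the robber is at a node. Write $y=y(\theta^+)$. Since $t_1-\theta^+\geq\delta h-1>\alpha^Jh$, he continues to a child $c$ of some gear $j<J$. Let $\theta'\geq\theta^+$ be the first time at which the pursuer is at a gate forgetting $c$, with $\theta'=\infty$ if there is none. For $\theta\leq t\leq\min\{\theta',t_1\}$, property $(\ast)$ gives $\ell(t)\geq t-\theta-1$. Therefore
\begin{equation}
\ell(t)\geq\max\{\ell(\theta)-9(t-\theta),\;t-\theta-1\}\geq\frac{\ell(\theta)-9}{10}\geq10\delta h.\label{eqbetween}
\end{equation}
We will show that $\theta'$ is good whenever $\theta'\leq t^*$. This proves the lemma, because the robber passes a node in $(\theta,\theta']$, and so finitely many such intervals cover $[t_0,t^*]$. By (\ref{eqbetween}) the pursuer is still behind at time $\theta'$, so only (\ref{eqgood}) has to be checked.

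\step{(ii) The gate is the entrance}In this case $\ell(\theta')=\theta'$. The point $x(t_0)$ is within distance $s(\theta'-t_0)$ of the root, so $\lambda h\leq\ell(t_0)\leq s(\theta'-t_0)+t_0\leq8\theta'$. Thus (\ref{eqgood}) holds at $\theta'$.

\step{(iii) The gate is an exit}Now $v=x(\theta')$ is a leaf of gear at most $j+1$. Put
\[
u=x(\theta),\quad\ell=\ell(\theta),\quad\tau=\theta'-\theta,\quad\bar\rho=\rho(\theta^+)+\theta^+-\theta,\quad\beta=\ell/\bar\rho.
\]
Then $\delta h\leq\bar\rho\leq\rho(\theta)$ and $\rho(\theta')\leq\bar\rho-\tau$. Let $p$ be the point nearest to $v$ on the path from $u$ to $y$, and let $z=d(u,p)$ and $w=d(p,v)$. The pursuer is behind at time $\theta$, so $d(u,y)=\ell+\theta^+-\theta$. By $(\ast)$, $v$ is outside the branch which the robber entered at $y$. Hence
\begin{equation}
z+w\leq s\tau,\qquad\ell(\theta')=w+\bigl(d(u,y)-z\bigr)+(\theta'-\theta^+)=\ell+\tau-(z-w).\label{eqhop}
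\end{equation}
We have $\alpha^j\eta(y)=\rho(\theta^+)\geq\bar\rho-1$, and both $\bar\rho$ and $\ell$ are at least $\delta h$. So Lemma \ref{detour} gives
\[
w\geq\alpha\,\frac{\bar\rho-1}{\ell+1}\,z\geq\frac{\alpha^2}{\beta}\,z.
\]
Together with (\ref{eqeight}) and (\ref{eqhop}), this yields
\[
z-w\leq\frac{\beta-\alpha^2}{\beta+\alpha^2}\,(z+w)\leq\frac{1+\alpha\beta}{s}\,(z+w)\leq(1+\alpha\beta)\tau.
\]
Using (\ref{eqhop}) again, and then Bernoulli's inequality, we get
\[
\ell(\theta')\geq\ell\left(1-\frac{\alpha\tau}{\bar\rho}\right)\geq\ell\left(1-\frac{\tau}{\bar\rho}\right)^{\alpha}\geq\ell(\theta)\left(\frac{\rho(\theta')}{\rho(\theta)}\right)^{\alpha}.
\]
So (\ref{eqgood}) passes from $\theta$ to $\theta'$.
\end{proof}

We now fix constants which depend only on $s$. Let $\lambda_0=\delta(1/4)/2$, and choose $b\in\mathbb{N}$ with $2^{-b}\lambda_0\leq\delta(\lambda_0/10)$. Choose an even $h$ and an integer $J$ so large that Lemma \ref{lead} applies for both $\lambda=1/4$ and $\lambda=\lambda_0/10$, and that $\alpha^J\leq\lambda_0/10$. None of these constants depends on $N$ or on the $k_j$.

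\subsubsection{Crossing a Fortress}

Let $F$ be a fortress of scale $L$ contained in a graph $G$. We call it \emph{isolated} if edges outside $F$ meet $F$ only at gates, and every path which joins two different gates and uses no edge of $F$ is longer than $40hL$.

\begin{lemma}
\label{cross}Let the robber be at the entrance of an isolated fortress of scale $L$, with all $K$ cops at distance at least $\lambda_0hL$. He has a randomized strategy which brings him to an exit and has the following properties.
\begin{enumerate}
\item All cops remain at distance at least $\lambda_0h\cdot2^{-b}L$ throughout.
\item If the exit has gear $0$, then on arrival all cops are at distance at least $\lambda_0h\cdot2L$.
\item For $1\leq i\leq J$ and any fixed walks of the cops, the exit has gear $i$ with probability at most $\nu(K/N)^{k_{i-1}}$, where $\nu$ is the number of non-root nodes of $\mathcal{T}$.
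\end{enumerate}
\end{lemma}

\begin{proof}
Measure length and time in units of $L$, and start the clock at $0$.

\step{(i) The strategy}For a gate $u$, let $U_u$ be the set of points reachable from $u$ by a path of length at most $20h$ which avoids the edges of $F$. By isolation these closed sets are pairwise disjoint. Together with $F$, they cover all points within distance $20h$ of $F$. Let $\phi$ be the map which fixes $F$ and sends each $U_u$ to $u$. It does not increase the length of paths.

The crossing will take time at most $h$. A cop who starts farther than $9h$ from $F$ stays farther than $h$ from it, and is ignored. Every other cop stays within $17h$ of $F$, and his image under $\phi$ is a pursuer. A path of length at most $h$ starting at the robber lies in the domain of $\phi$. So the cop's distance from the robber in $G$ is at least $\min\{h,\ell(t)\}$, where $\ell$ is the lead over this pursuer.

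The robber draws $\sigma$ uniformly at random and descends in $\mathcal{T}_\sigma$ at unit speed. At each node he selects, by a fixed rule, one copy containing each pursuer. He calls a child $c$ \emph{free} if none of the selected copies has label $\sigma(c)$ at $c$. He moves to a free child of least gear, or to a child of gear $J$ if no child is free. In this way he dodges all the pursuers at once.

\step{(ii) Proof of 1}Fix a cop. Up to time $\lambda_0h/10$ his distance from the robber is at least $\lambda_0h/10\geq2^{-b}\lambda_0h$. So assume that the crossing lasts longer. Then the first child $c$ has gear less than $J$.

Let $\theta$ be the first time at which the cop \emph{himself} is at a gate forgetting $c$, and let $t_0=\min\{\theta,\lambda_0h/10\}$. Before time $\theta$, his pursuer has either visited no such gate, or has been resting at one since time $0$. In both cases his shadow stays outside the branch of $c$ up to time $t_0$. So he is behind at time $t_0$, and $\ell(t_0)$ equals $t_0$ plus the distance from $x(t_0)$ to the root. If $t_0=\theta$, the latter distance is at least the cop's distance from the entrance in $G$, which is at least $\lambda_0h-8t_0\geq\lambda_0h/10$. Thus $\ell(t_0)\geq\lambda_0h/10$ in either case. Lemma \ref{lead} gives $\ell\geq\delta(\lambda_0/10)h\geq2^{-b}\lambda_0h$ from then on.

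\step{(iii) Proof of 2}If the exit has gear $0$, then so do all the edges used, and $t_1=h$. At time $h/2$ the robber leaves a node $y$ for a child $c$ of gear $0$. If the pursuer visits no gate forgetting $c$ during $[h/2,h]$, then $\ell(h)\geq h/2$ by $(\ast)$. Otherwise, at the first such visit his shadow is the root or a leaf of gear at most $1$. It is at distance at least $\alpha h/2\geq h/4$ from $y$ (Lemma \ref{detour}), and outside the branch of $c$. So he is behind with lead at least $h/4$, and Lemma \ref{lead} gives $\ell(h)\geq\delta(1/4)h=2\lambda_0h$.

\step{(iv) Proof of 3}If the exit has gear $i$, the robber shifted to gear $i$ at some node $y$ of $\mathcal{T}$ of smaller gear. None of the $k_{i-1}$ children of $y$ of gear $i-1$ was then free. For a fixed $y$, the time at which the robber would be there is its distance from the root. Hence the copies selected at that time do not depend on $\sigma$. So, independently, each of these children fails to be free with probability at most $K/N$. There are at most $\nu$ choices for $y$.
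\end{proof}

\subsubsection{Assembling the Graph}

We use the following consequence of the theorem of Erd\H{o}s and Sachs \cite{ES}: for all integers $r,g\geq3$ there is a connected $r$-regular graph of girth at least $g$ with at most $r^g$ nodes.\medskip

\begin{proof}[Proof of Theorem \ref{lower}]
Let $A\geq4$ be an integer.

\step{(i) The parameters}Let $\nu_j$ be the number of non-root nodes of $\mathcal{T}$ of gear at most $j$, with $\nu_{-1}=0$. It depends only on $k_0,\ldots,k_j$, so we can define recursively
\begin{equation}
k_j=A\bigl((b+1)h+\nu_{j-1}\bigr),\qquad0\leq j\leq J.\label{eqk}
\end{equation}
Since $\nu_j\leq(1+k_0+\cdots+k_j)^h$, the total $\nu=\nu_J$ satisfies $J+1\leq\nu\leq A^{C}$ for a constant $C=C(s)$. Fix an integer constant $L_*$ such that all the numbers $\alpha^jL_*$, $j\leq J$, are integers and $2^{-b}\lambda_0hL_*>1$. Let $L_0=2^{b\nu}L_*$ and $g=100h$, and assume that
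\begin{equation}
N\geq\max\{(\nu+1)^2,\;2^{b+1}L_*\},\qquad K\leq\sqrt N.\label{eqN}
\end{equation}

\step{(ii) Blocks}The \emph{price} of an exit of gear $i\geq1$ is $k_{i-1}$, and exits of gear $0$ have price $0$. A \emph{block} is built recursively from one fortress of scale $L_0$, whose entrance is the \emph{root} of the block. At each exit $v$ of each fortress, of scale $L$ say, we proceed as follows.
\begin{itemize}
\item Suppose $v$ has gear $0$. If $L=L_0$, then $v$ is a \emph{terminal}. Otherwise $v$ becomes the entrance of a new fortress of scale $2L$.
\item Suppose $v$ has positive gear. If the total price of the exits on the route from the root to $v$, including $v$, is at least $A\nu$, then $v$ is a \emph{dead end}. Otherwise $v$ becomes the entrance of a new fortress of scale $2^{-b}L$.
\end{itemize}
Consider the exits on the route from the root to the entrance of some fortress. Scales never exceed $L_0$, so there are at most $b$ times as many exits of gear $0$ as of positive gear. An exit of gear $0$ remembers $h$ nodes, and one of gear $i\geq1$ remembers at most $h+\nu_{i-2}$. By (\ref{eqk}), the numbers of remembered nodes add up to at most $1/A$ times the total price, which is less than $\nu$. In particular the route has fewer than $\nu$ exits. So the block is finite, and all its scales are multiples of $L_*$.

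A fortress of the block is specified by the leaves of $\mathcal{T}$ along its route, together with the labels they remember. Hence there are at most $(\nu+1)^\nu N^\nu$ fortresses. Each has at most $2\nu L_0N^\nu$ nodes. By (\ref{eqN}), the block has at most $N^{4\nu}$ nodes. Its number $M$ of terminals satisfies $N\leq M\leq N^{4\nu}$.

\step{(iii) The graph}Let $\Gamma$ be a connected $2M$-regular graph of girth at least $g$ with at most $(2M)^g$ nodes. Orient it along an Euler tour, so that every out-degree is $M$. For each node $\omega$ of $\Gamma$ take a block, identify its root with $\omega$, and identify its terminals bijectively with the out-neighbors of $\omega$. Let $G$ be the union of these blocks (the edges of $\Gamma$ are not included). It is connected and has at most $(2M)^gN^{4\nu}\leq N^{6g\nu}$ nodes.

We check that every fortress $F$ is isolated. Take a path between two different gates which uses no edge of $F$. Passing to a subpath, we may assume that it meets $F$ only at its ends. Close it to a cycle $Z$ with a path in $F$ of length at most $2hL_0$. Within a block the fortresses are attached at cut nodes, so every cycle of a block lies in a single fortress. Hence $Z$ does not lie in one block.

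Cut $Z$ into maximal arcs each lying in one block, and let $r\geq2$ be their number. An arc in the block of $\omega$ joins two different nodes of the star formed by the out-edges of $\omega$. Replace it by the path of one or two edges which joins them in this star. The stars are edge-disjoint, so we obtain a closed non-backtracking walk in $\Gamma$, and therefore $2r\geq g$. Each arc has a terminal of its block at one end, so it contains a subdivided edge of length $L_0$. Thus $Z$ has length at least $50hL_0$, and the original path has length at least $48hL_0$, as required.

\step{(iv) The robber's strategy}The first fortress of a block has $N$ terminals whose shadows lie in different branches at the root. They are at pairwise distance $2hL_0$ in the fortress, and hence in $G$, by isolation. Since $K<N$, one of them is at distance at least $hL_0$ from all the cops. The robber starts there, at the root of another block.

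He now crosses one fortress after another, using Lemma \ref{cross} with fresh randomness each time. By parts 1 and 2 of the lemma, its hypothesis holds again at each new entrance, including a terminal, which is the root of the next block. All cops stay at distance at least $2^{-b}\lambda_0hL_*>1$. So he is not captured before he reaches a dead end.

Condition on the history up to his arrival at the root of a block. If he reaches a dead end of this block, then the gears of his exits form a sequence of length at most $\nu$ and total price at least $A\nu$. There are at most $(J+2)^\nu\leq(\nu+1)^\nu$ such sequences. By part 3 of the lemma, applied successively, each has probability at most $\nu^\nu N^{-A\nu/2}$. So a dead end is reached with probability at most
\[
(\nu+1)^{2\nu}N^{-A\nu/2}\leq N^{\nu-A\nu/2}\leq N^{-A\nu/4}.
\]
He spends at least one turn in every block he enters. Therefore $E(T)\geq N^{A\nu/4}$.

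\step{(v) The choice of $A$ and $N$}Let $n$ be large, let $4\leq A\leq(\log n)^{1/(3C)}$, and put $N=\lfloor n^{1/(6g\nu)}\rfloor$. Then $\nu\leq(\log n)^{1/3}$, so $N\geq n^{1/(7g\nu)}$ and the first condition in (\ref{eqN}) holds. The graph $G$ has at most $n$ nodes. We bring it to exactly $n$ by attaching pendant nodes to a node of $\Gamma$, which does not affect the argument. We have shown that
\[
ct_i^{s,K}(G)\geq n^{A/(28g)}\qquad\text{for all }K\leq n^{1/(14g\nu)}.
\]
The choice $A=\lfloor(\log n)^{1/(3C)}\rfloor$ proves part 1 with $\kappa=1/(4C)$, because $n^{1/(14g\nu)}\geq\exp(\sqrt{\log n})$ for large $n$. A constant $A\geq28ga$ proves part 2.
\end{proof}

\section{Conclusion\label{sec06}}

We have determined the critical speed at which a pursuer can do without sight, when efficiency means polynomial expected capture time on all connected graphs. Every speed $s>1$ makes the cost of visibility at most quasi-polynomial. Every speed $s>8$ makes it polynomial, and no speed $s<8$ does. The threshold is the same for one cop as for any team of at most $\exp(\sqrt{\log n})$ cops.

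Three questions remain open. The first is whether $H_a^8(n)$ is polynomial. The second is the order of $\log H_a^s(n)$ for $2\leq s<8$, which we have placed between $(\log n)^{1+\kappa}$ and $(\log n)^2$. The third is the critical speed for restricted classes such as planar graphs, which model floorplans; the graphs of Section \ref{sec05} are not planar.

\end{document}
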